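\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\pto}{\overset{p}{\to}}

\title{A Short Proof of the Sharp Bias Formula in Post-Bandit Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Chen and Lu found the leading terms of the sample-mean bias and of the expected $Z$-statistic under stable index algorithms, and showed that their formula applies to \texttt{UCB1} and its generalizations. We give short, self-contained proofs of both theorems under the original hypotheses. The general formula follows from resampling a single arm, which removes the cross-arm terms from the calculation. The \texttt{UCB} case follows from a tail bound for one random time and a comparison of indices at the last pull of each arm. In both arguments the approximation errors only have to vanish in probability, and uniform integrability does the rest.
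\end{abstract}

\section{Introduction}

Data logged by a bandit algorithm are often reused to estimate the mean rewards of the arms. The algorithm chooses each sample size by looking at the sample itself, so the sample means are biased. The effect can be persistent. When \texttt{UCB1} \citep{auer} is run for $T$ rounds on two identical Bernoulli arms, the expected $Z$-statistic of either arm is of order $1/\sqrt{\log T}$.

\citet{wcl}, henceforth WCL, determined this bias to leading order. Their main result (Theorem~1) is a formula for all index algorithms that satisfy certain regularity and stability conditions. Their Theorem~2 verifies these conditions for generalized \texttt{UCB} algorithms. The two proofs rest on four appendices of estimates, much of which describes how closely the pull counts follow a fluid approximation. This suggests a question:

\medskip
\emph{How much of the sampling dynamics must be controlled in order to compute the leading term of the bias?}
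\medskip

We show that a linear expansion in probability, together with moment bounds, is enough, and that both can be obtained directly.

\subsection{Contributions}

\emph{The general formula by resampling one arm.}
WCL perturb the sample means of all arms at once. They must then bound the resulting cross-arm coefficients, which they do by a compactness and contradiction argument. They also prove an $L^q$ replacement lemma for the random sample size, using two dyadic decompositions, and estimate three remainders. We replace the rewards of one arm by an independent copy. Only one sample mean moves, so no cross-arm coefficient appears. A one-line tail bound then justifies taking expectations, for the sample mean and the $Z$-statistic together.

\emph{The \texttt{UCB} case from one random time.}
WCL prove a tail bound for the error of their fluid approximation, through a three-part good event and a chain of comparison lemmas. They add separate arguments for very large counts, for underpulled optimal arms and for underpulled suboptimal arms. We control all these rare events by one random time that does not depend on the horizon. Four elementary inequalities then give both the size and the leading term of the count fluctuations. No rate for the approximation error is needed.

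\subsection{Other related work}

The statements, the effective exploration rate and the empirical fluid approximation are due to WCL, whose proofs are the only earlier ones we know. We use none of their lemmas, but keep two of their ideas. The first is to turn the bias into a covariance by Wald's identity; see also \citet{bowden}. The second is to bound suboptimal counts from below at the last optimal pull, while accounting for the pulls that come after it.

\citet{nie} and \citet{shin} study the sign of the bias. The latter replace a reward by an independent copy, a device familiar from the inequality of \citet{efron}. We use it to compute the constant. \citet{chenlu} derive the linearized index equations, prove a joint central limit theorem for the counts and sample means of two arms, and conjecture the bias formula in that setting. \citet{fan} had earlier proved central limit theorems for suboptimal counts.

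First-order stability of \texttt{UCB} is proved by \citet{kalvit}, \citet{khamaru} and \citet{han}. Our last-pull comparison refines the one that \citet{khamaru} use when the exploration factor is fixed by the horizon. Polynomial tails for \texttt{UCB} counts go back to \citet{audibert}, and the geometric peeling in Lemma~\ref{lem:tau} is standard \citep[see][]{garivier}. We pass from random to deterministic sample sizes as in \citet{anscombe}.

\subsection{Notation}

Limits are taken as $T\to\infty$, and estimates are asserted for large $T$. The positive constants $c,C$ may change from line to line and depend neither on $T$ nor on the realized rewards. We write $x\asymp y$ for $cy\le x\le Cy$, and $x\sim y$ for $x/y\to1$. The symbols $\pto$ and $o_p(1)$ refer to convergence in probability, and $\|\cdot\|_p$ is the $L^p$ norm. We often use that a sequence which is $o_p(1)$ and bounded in $L^q$ tends to zero in $L^p$ for $p<q$.

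\section{The MAB model}

There are $K$ arms, with $K$ fixed. Arm $a\in[K]$ has i.i.d.\ rewards $X_{a,1},X_{a,2},\dots$ with mean $\mu_a$ and variance $\sigma_a^2>0$, independent of the other arms. Rewards are $\nu$-sub-Gaussian: $\E e^{\theta(X_{a,1}-\mu_a)}\le e^{\nu^2\theta^2/2}$ for all real $\theta$. Put $\mu^\star=\max_a\mu_a$ and $\Delta_a=\mu^\star-\mu_a$. The sets of optimal and suboptimal arms are $\cO=\{a:\Delta_a=0\}$ and $\cS=[K]\setminus\cO$.

Let $N_a(t)$ count the pulls of arm $a$ up to time $t$; the $k$th pull reveals $X_{a,k}$. Let $\bar X_a(k)$ be the average of the first $\lfloor k\rfloor$ rewards of the arm, and let $\bar Y_a(k)=\bar X_a(k)-\mu_a$. We study the expectations of
\[
\bar Y_a(N_a(T))\qquad\text{and}\qquad Z_{a,T}=\sqrt{N_a(T)}\,\bar Y_a(N_a(T))/\sigma_a .
\]

\section{Index Algorithms}

An index algorithm starts by pulling every arm once. At each time $t>K$ it pulls an arm that maximizes $I_t(\bar X_a(N_a(t-1)),N_a(t-1))$, resolving ties by a fixed rule.

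\begin{definition}[Fluid and empirical fluid approximations]
The positive vectors $(n_{a,T})_a$ and $(\tilde n_{a,T})_a$ each sum to $T$ and satisfy, for some levels $\lambda_T$ and $\tilde\lambda_T$,
\[
I_T(\mu_a,n_{a,T})=\lambda_T,\qquad I_T(\bar X_a(n_{a,T}),\tilde n_{a,T})=\tilde\lambda_T,\qquad a\in[K].
\]
\end{definition}

\begin{definition}[Effective exploration rate]
For each arm,
\[
\Gamma_{a,T}=-2n_{a,T}^{3/2}\,\frac{\partial_nI_T(\mu_a,n_{a,T})}{\partial_xI_T(\mu_a,n_{a,T})}.
\]
\end{definition}

\section{Main Results}

\subsection{Conditions}

The conditions are those of WCL.

\begin{condition}\label{c1}
Each $I_t(x,n)$ is $C^1$, strictly increasing in $x$ and strictly decreasing in $n$, with $I_t(x,0+)=\infty$ and $I_t(x,\infty)=x$. If $x_T\to x\in\mathbb R$, $k_T\to\infty$ and $k'_T/k_T\to1$, then
\begin{equation}\label{eq:deriv}
\frac{\partial_xI_T(x_T,k_T')}{\partial_xI_T(x,k_T)}\to1,\qquad
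\frac{\partial_nI_T(x_T,k_T')}{\partial_nI_T(x,k_T)}\to1 .
\end{equation}
\end{condition}

WCL state \eqref{eq:deriv} as uniform convergence on shrinking boxes around $(x,k_T)$, with $k_T$ increasing. The two forms are equivalent, since a counterexample to \eqref{eq:deriv} has a subsequence on which $k_T$ increases. Condition~\ref{c1} also makes both fluid approximations well defined. Indeed, as the level rises from the largest mean to infinity, the sum of the corresponding counts decreases continuously and strictly from $\infty$ to $0$.

\begin{condition}\label{c2}
For $i\in\cO$ and $j\in\cS$,
\[
n_{j,T}\to\infty,\qquad \frac{n_{j,T}}{n_{i,T}}\to0,\qquad
\frac{\partial_nI_T(\mu_i,n_{i,T})}{\partial_nI_T(\mu_j,n_{j,T})}\to0 .
\]
\end{condition}

\begin{condition}\label{c3}
For each arm $a$, $\Gamma_{a,T}\to\infty$, and there are exponents $s>1$ and $r>\max\{1,\frac{s}{2(s-1)}\}$, which may depend on $a$, such that
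\[
\Gamma_{a,T}\Big\|\frac{\tilde n_{a,T}-n_{a,T}}{n_{a,T}}\Big\|_s=O(1),\qquad
\Gamma_{a,T}\Big\|\frac{N_a(T)-\tilde n_{a,T}}{n_{a,T}}\Big\|_s=o(1),\qquad
\Big\|\frac{n_{a,T}}{N_a(T)}\Big\|_r=O(1).
\]
\end{condition}

\subsection{A general bias formula}

Let $\pi_a=\mathbf 1\{a\in\cO\}/|\cO|$.

\begin{theorem}[WCL, Theorem 1]\label{thm:bias}
If Conditions~\ref{c1}--\ref{c3} hold, then for every arm $a$,
\begin{equation}\label{eq:bias}
\Gamma_{a,T}\sqrt{n_{a,T}}\;\E[\bar X_a(N_a(T))-\mu_a]\to-2(1-\pi_a)\sigma_a^2,\qquad
\Gamma_{a,T}\,\E[Z_{a,T}]\to-(1-\pi_a)\sigma_a .
\end{equation}
\end{theorem}

\subsection{The \texttt{UCB} case}

The \texttt{UCB}-f algorithm has index $I_t(x,n)=x+f_t/\sqrt n$, where $f_t$ satisfies the following assumption.

\begin{assumption}\label{a1}
For large $t$, the function $f_t$ is $C^1$ and nondecreasing, and
\[
\limsup_{t\to\infty}\frac{tf_t'}{f_t}<\frac12,\qquad
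\beta:=\liminf_{t\to\infty}\frac{f_t^2}{2\nu^2\log t}>1 .
\]
\end{assumption}

\begin{theorem}[WCL, Theorem 2]\label{thm:ucb}
\texttt{UCB}-f satisfies Conditions~\ref{c1}--\ref{c3}. Hence \eqref{eq:bias} holds for every arm, with $\Gamma_{a,T}=f_T$.
\end{theorem}

\section{Proof}

We drop $T$ and write $N_a,n_a,\tilde n_a,\Gamma_a$. Under Conditions~\ref{c1} and~\ref{c2}, the optimal arms share one fluid count $n_\star$, and every $n_a$ tends to infinity. Set
\[
w_a(k)=\sqrt{n_a}\,\bar Y_a(k),\qquad W_a=w_a(n_a),\qquad
D_a=\Gamma_a\Big(\frac{N_a}{n_a}-1\Big),\qquad
\tilde D_a=\Gamma_a\Big(\frac{\tilde n_a}{n_a}-1\Big).
\]
We need two classical facts about i.i.d.\ averages, whose short proofs are recalled in Appendix~\ref{app:conc}. In them, $k$ takes positive integer values.

\begin{lemma}\label{lem:iid}
\textup{(i)} For all real $m,y>0$, $\ \PP\big(\sup_{k\ge m}|\bar Y_a(k)|>y\big)\le2e^{-my^2/(2\nu^2)}$.

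\textup{(ii)} If $k=k_T$ is random and $k/n_a\pto1$, then $w_a(k)=W_a+o_p(1)$.
\end{lemma}

In particular, $W_a$ is bounded in every $L^p$. It is centered, and $\E W_a^2\to\sigma_a^2$.

\subsection{Proof of Theorem~\ref{thm:bias}}

Fix an arm $a$. Replace its rewards by an independent copy, keep the rewards of all other arms, and solve the empirical fluid equations again. A prime marks the resulting quantities.

\begin{lemma}\label{lem:resample}
Under Conditions~\ref{c1}--\ref{c3}, $\ \tilde D_a-\tilde D_a'=2(1-\pi_a)(W_a-W_a')+o_p(1)$.
\end{lemma}

\begin{proof}
Let $u_b$ and $h_b$ be the averages of $\partial_xI_T$ and $-\partial_nI_T$ over the segment joining $(\bar X_b(n_b),\tilde n_b)$ to $(\bar X_b'(n_b),\tilde n_b')$. Subtracting the two systems gives
\[
\tilde\lambda_T-\tilde\lambda_T'=\mathbf 1\{b=a\}\,u_a\frac{W_a-W_a'}{\sqrt{n_a}}-h_b(\tilde n_b-\tilde n_b'),\qquad b\in[K].
\]
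Both sample means tend to $\mu_b$ in probability, and $\tilde n_b/n_b,\ \tilde n_b'/n_b\pto1$ by Condition~\ref{c3}. Applying \eqref{eq:deriv} along almost surely convergent subsequences, we see that $u_b$ and $h_b$ equal $\partial_xI_T(\mu_b,n_b)$ and $-\partial_nI_T(\mu_b,n_b)$ up to factors $1+o_p(1)$. So with probability tending to one we may divide by $h_b$ and sum over $b$. Since $\sum_b(\tilde n_b-\tilde n_b')=0$, this determines $\tilde\lambda_T-\tilde\lambda_T'$, and the equation for $b=a$ becomes
\[
\tilde D_a-\tilde D_a'=\frac{\Gamma_au_a}{n_a^{3/2}h_a}\Big(1-\frac{h_a^{-1}}{\sum_bh_b^{-1}}\Big)(W_a-W_a').
\]
In probability, the first factor tends to $2$ by the definition of $\Gamma_a$, and the second tends to $1-\pi_a$ by Condition~\ref{c2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Let $U=w_a(N_a)$, $R=N_a/n_a$ and $g=\sqrt R/(1+\sqrt R)\in[0,1]$. Each arm is chosen before its reward is seen, so Wald's identity gives $\E[RU]=n_a^{-1/2}\,\E\sum_{k\le N_a}(X_{a,k}-\mu_a)=0$. Therefore
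\begin{equation}\label{eq:wald}
\begin{aligned}
\Gamma_a\E U&=\Gamma_a\E[(1-R)U]=-\E[D_aU],\\
\sigma_a\Gamma_a\E Z_{a,T}&=\Gamma_a\E[(\sqrt R-R)U]=-\E[gD_aU].
\end{aligned}
\end{equation}
By Condition~\ref{c3}, $D_a$ and $\tilde D_a$ are bounded in $L^s$, $D_a=\tilde D_a+o_p(1)$ and $R\pto1$. Thus $g\pto\frac12$, and $U=W_a+o_p(1)$ by Lemma~\ref{lem:iid}(ii). Lemma~\ref{lem:resample} now yields
\begin{equation}\label{eq:Q}
D_aU=Q+o_p(1),\qquad gD_aU=\tfrac12Q+o_p(1),\qquad
Q:=\big\{\tilde D_a'+2(1-\pi_a)(W_a-W_a')\big\}W_a .
\end{equation}
The pair $(\tilde D_a',W_a')$ is independent of the centered variable $W_a$. Hence $\E Q=2(1-\pi_a)\E W_a^2\to2(1-\pi_a)\sigma_a^2$.

It remains to take expectations in \eqref{eq:Q}. For $0<\kappa<2$ and $x\ge1$, Markov's inequality for $(n_a/N_a)^r$ and Lemma~\ref{lem:iid}(i) give
\[
\PP(|U|>x)\le\PP(N_a<n_ax^{-\kappa})+\PP\Big(\sup_{k\ge n_ax^{-\kappa}}|w_a(k)|>x\Big)
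\le Cx^{-\kappa r}+2e^{-x^{2-\kappa}/(2\nu^2)} .
\]
So $U$ is bounded in $L^q$ for every $q<2r$. Since $\frac1s+\frac1{2r}<1$, H\"older's inequality bounds $D_aU$ in $L^p$ for some $p>1$. The same holds for $Q$, because $\tilde D_a'$ has the law of $\tilde D_a$. Both errors in \eqref{eq:Q} therefore vanish in $L^1$, and \eqref{eq:wald} gives \eqref{eq:bias}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ucb}}

Write $f=f_T$. By Assumption~\ref{a1}, there is $t_0\ge K$ such that on $[t_0,\infty)$ the function $f_t$ is positive and nondecreasing, while $f_t/\sqrt t$ decreases to zero. The fluid equations read
\begin{equation}\label{eq:fluid}
f/\sqrt{n_a}=\Delta_a+f/\sqrt{n_\star}.
\end{equation}
Thus $n_j\le f^2/\Delta_j^2=o(T)$ for $j\in\cS$. It follows that $n_\star\sim T/|\cO|$, and then that $n_j\sim f^2/\Delta_j^2\to\infty$. As $\partial_xI_T=1$ and $\partial_nI_T=-f/(2n^{3/2})$, Conditions~\ref{c1} and~\ref{c2} hold and $\Gamma_a=f\to\infty$. Only the three moment bounds of Condition~\ref{c3} remain.

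Fix $1<\gamma<\min\{\beta,2\}$ and $\rho\in(0,1)$ with $\rho^3\beta>\gamma$. Consider the last time at which some sample-mean error exceeds the fraction $\rho$ of its exploration bonus:
\[
\tau=\sup\Big(\{t_0\}\cup\Big\{t\in\mathbb N:\ \max_{a}\max_{1\le k\le t}\sqrt k\,|\bar Y_a(k)|>\rho f_t\Big\}\Big).
\]
Let $\cH=\{\tau<T/K\}$ and $\cG=\{\tau<f^{2/\gamma}\}$, so that $\cG\subseteq\cH$ for large $T$. The next three lemmas, proved in Appendix~\ref{app:ucb}, give the tail of $\tau$, the order of the counts, and their fluctuations.

\begin{lemma}\label{lem:tau}
For all large $x$, $\ \PP(\tau\ge x)\le Cx^{-\gamma}e^{-cf_x^2}$.
\end{lemma}

\begin{lemma}\label{lem:rough}
For $j\in\cS$, both $N_j$ and $\tilde n_j$ are at most $K\tau+Cf^2$. On $\cH$, both $N_a$ and $\tilde n_a$ are at least $cn_a$ for every arm $a$.
\end{lemma}

\begin{lemma}\label{lem:linear}
There is a random variable $M=M_T$, bounded in every $L^p$, such that $|D_a|+|\tilde D_a|\le CM$ on $\cG$ for every arm $a$. Moreover, both $D_a$ and $\tilde D_a$ equal $D_a^0+o_p(1)$, where
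\[
D_a^0=2\Big(W_a-\pi_a\sum_{i\in\cO}W_i\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ucb}]
For an optimal arm take $s=2$ and $r=\gamma$. For a suboptimal arm take $1<s<\gamma$ and any $r>\max\{1,\frac s{2(s-1)}\}$.

We always have $|D_i|\le Cf$ for $i\in\cO$, and Lemma~\ref{lem:rough} gives $|D_j|\le C(f+\tau/f)$ for $j\in\cS$. By Lemma~\ref{lem:tau}, $\PP(\cG^c)=o(f^{-2})$ and $\tau\in L^p$ for $p<\gamma$. Hence $\|D_a\mathbf 1_{\cG^c}\|_s\to0$ for every arm. By Lemma~\ref{lem:linear}, $D_a\mathbf 1_{\cG}-D_a^0$ is $o_p(1)$ and bounded in every $L^p$. Thus $\|D_a-D_a^0\|_s\to0$, and in the same way $\|\tilde D_a-D_a^0\|_s\to0$. This proves $\|\tilde D_a\|_s=O(1)$ and $\|D_a-\tilde D_a\|_s\to0$, which are the first two bounds.

For the third, use $N_a\ge1$, $f_{T/K}^2\ge f^2/K$ and Lemmas~\ref{lem:tau} and~\ref{lem:rough}:
\[
\E(n_a/N_a)^r\le C+n_a^r\,\PP(\cH^c)\le C+Cn_a^r\,T^{-\gamma}e^{-cf^2}.
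\]
This is bounded, since $n_a^r\le T^\gamma$ for an optimal arm and $n_a\le Cf^2$ for a suboptimal arm. So Condition~\ref{c3} holds, and Theorem~\ref{thm:bias} applies.
\end{proof}

\section{Concluding Remarks}

The constant in the bias formula measures the response of an arm's allocation to its own noise. The factor $2$ comes from the normalization of $\Gamma_a$, and a fraction $\pi_a$ of the response is cancelled by the movement of the common index level.

Our argument gives no rate for $D_a-\tilde D_a$. In particular, it does not recover the intermediate tail estimate in Lemma~6 of WCL, which neither theorem asserts. We also do not treat their further results on a unique optimal arm and on the distribution function of $Z_{a,T}$. It would be interesting to know whether resampling one arm also yields the bias of stable randomized algorithms.

\appendix

\section{Proof of Lemma~\ref{lem:iid}}\label{app:conc}

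Let $S_k=k\bar Y_a(k)$ be the centered reward sum, with $S_0=0$.

(i) For $\theta=y/\nu^2$ and either sign, $\exp(\pm\theta S_k-k\theta^2\nu^2/2)$ is a nonnegative supermartingale started at $1$. By Ville's inequality it reaches a level $z$ with probability at most $1/z$. If $\pm S_k>ky$ for some $k\ge m$, it reaches $e^{my^2/(2\nu^2)}$.

(ii) Let $m=\lfloor n_a\rfloor$. Kolmogorov's inequality, applied on each side of $m$, gives
\[
\PP\big(|S_k-S_m|>y\sqrt m\big)\le\PP(|k-m|>\delta m)+2\delta\sigma_a^2/y^2,\qquad 0<\delta<1,\ y>0.
\]
Letting $T\to\infty$ and then $\delta\to0$ shows that $(S_k-S_m)/\sqrt m\pto0$. Now use $w_a(k)-W_a=\sqrt{n_a}\,(S_k-S_m)/k+(m/k-1)W_a$. \qed

\section{Proofs of Lemmas~\ref{lem:tau}--\ref{lem:linear}}\label{app:ucb}

Throughout, $i,i'$ denote optimal arms and $j$ denotes a suboptimal arm.

\begin{proof}[Proof of Lemma~\ref{lem:tau}]
Let $y$ be large. If the inequality in the definition of $\tau$ holds at some $t\in[y,2y]$, then $\sqrt k\,|\bar Y_a(k)|>\rho f_y$ for some $a$ and $k\le2y$. Cover $[1,2y]$ by $O(\log y)$ intervals $[m,m/\rho]$. If $k$ lies in such an interval, then $|\bar Y_a(k)|>\rho^{3/2}f_y/\sqrt m$. By Lemma~\ref{lem:iid}(i) and $\rho^3\beta>\gamma$, the total probability is at most
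\[
C(\log y)\,e^{-\rho^3f_y^2/(2\nu^2)}\le Cy^{-\gamma}e^{-cf_y^2}.
\]
Sum over $y=x,2x,4x,\dots$.
\end{proof}

For the other two lemmas, let $t_a\le T$ be the time of the last pull of arm $a$, and put
\[
k_{ab}=N_b(t_a-1),\qquad \eta_a=f/f_{t_a}.
\]
Then $k_{aa}=N_a-1$, $k_{ab}\le N_b$ and $t_a\ge N_a$. We use $\eta_a$ only when $t_a>\tau$. In that case, the index of arm $b$ at time $t_a$, after subtracting $\mu^\star$ and multiplying by $\eta_a$, is
\[
J_{ab}=f/\sqrt{k_{ab}}+\eta_a\bar Y_b(k_{ab})-\eta_a\Delta_b .
\]
The index rule, the definition of $\tau$ and the choice of $t_0$ give, respectively,
\begin{equation}\label{eq:J}
J_{ab}\le J_{aa},\qquad
\frac{(1-\rho)f}{\sqrt{k_{ab}}}\le J_{ab}+\eta_a\Delta_b\le\frac{2f}{\sqrt{k_{ab}}},\qquad
1\le\eta_a\le\sqrt{T/t_a}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:rough}]
\emph{The actual counts.} If $t_j\le\tau$, then $N_j\le\tau$. If $t_j>\tau$, then $J_{jj}\ge J_{ji}\ge0$ by \eqref{eq:J}, so
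\begin{equation}\label{eq:upper}
\eta_j\Delta_j\sqrt{N_j-1}\le2f .
\end{equation}
This proves the upper bound. Next, suppose that $t_a>\tau$ and $N_a\ge\kappa T$ for a constant $\kappa>0$. By \eqref{eq:J}, and since $\Delta_b/f\le1/\sqrt{n_b}$ by \eqref{eq:fluid},
\begin{equation}\label{eq:lower}
\eta_a\le\kappa^{-1/2},\qquad
\frac{1-\rho}{\sqrt{k_{ab}}}\le\frac2{\sqrt{N_a-1}}+\frac{\eta_a\Delta_b}f\le\frac{C_\kappa}{\sqrt{n_b}}\quad\text{for every }b.
\end{equation}
On $\cH$ this applies to the most pulled arm, with $\kappa=1/K$, and gives $N_b\ge k_{ab}\ge cn_b$.

\emph{The empirical fluid counts.} With $\xi=\tilde\lambda_T-\lambda_T$, the two fluid systems give
\begin{equation}\label{eq:emp}
f\sqrt{n_a/\tilde n_a}=f-W_a+\sqrt{n_a}\,\xi .
\end{equation}
On $\cH$ we have $|W_a|\le\rho'f$, where $\rho'=(1+\rho)/2$ allows for rounding. An arm with $\tilde n_a\ge T/K$ shows that $\xi\le f\sqrt{K/T}$, and an optimal arm shows that $\xi\ge-2f/\sqrt{n_\star}$. So the right side of \eqref{eq:emp} is at most $Cf$ for every arm, and at least $(1-\rho'-o(1))f$ for a suboptimal arm. This proves both bounds on $\cH$. Off $\cH$, we have $\tilde n_j\le T\le K\tau$.
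\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Since $\PP(\cG)\to1$, we may work on $\cG$ throughout. There $\tau=o(f^2)$, so Lemma~\ref{lem:rough} gives $N_a\asymp\tilde n_a\asymp n_a$ and $t_a\ge N_a>\tau$ for every arm. Apply \eqref{eq:upper} to the suboptimal arms and \eqref{eq:lower} to the optimal arms. For a constant $0<c_0\le(1-\rho)^2$ we obtain
\[
\eta_a\le C,\qquad k_{aa}\ge c_0n_a,\qquad k_{ia}\ge c_0n_a\qquad(a\in[K],\ i\in\cO).
\]
Take $M=1+\max_a\sup_{k\ge c_0n_a}|w_a(k)|$, with $k$ an integer. It is bounded in every $L^p$ by Lemma~\ref{lem:iid}(i).

We measure counts by the increasing functions $\phi_a(k)=f(1-\sqrt{n_a/k})$, which satisfy
\begin{equation}\label{eq:phi}
f(k/n_a-1)=\big(k/n_a+\sqrt{k/n_a}\big)\,\phi_a(k).
\end{equation}
Put $d_a=\phi_a(N_a)$, $d_{ab}=\phi_b(k_{ab})$, $v_{ab}=\eta_aw_b(k_{ab})$ and $\varepsilon=1/f+f/\sqrt T\to0$. Then $d_{ab}\le d_b$ and $d_a-d_{aa}\le Cf/n_a\le C\varepsilon$. By \eqref{eq:fluid},
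\[
\psi_{ab}:=\frac f{\sqrt{n_\star}}-J_{ab}=\frac{d_{ab}-v_{ab}}{\sqrt{n_b}}+(\eta_a-1)\Delta_b ,
\]
and the index rule says that $\psi_{aa}\le\psi_{ab}$.

\medskip\noindent\textbf{Four inequalities.}
Let $\ell$ be the optimal arm that is pulled last, and let $B=M+\max_a(|d_a|+|d_{\ell a}|)$. We claim that
\begin{align}
d_i-v_{ii}&\le d_{ii'}-v_{ii'}+C\varepsilon,\label{eq:1}\\
\Big|\sum_{i\in\cO}D_i\Big|&\le C\varepsilon B,\label{eq:2}\\
d_j-v_{jj}+(\eta_j-1)\Delta_j\sqrt{n_j}&\le C\varepsilon B,\label{eq:3}\\
d_{\ell j}-v_{\ell j}&\ge-C\varepsilon B.\label{eq:4}
\end{align}
Inequality \eqref{eq:1} follows from $\psi_{ii}\le\psi_{ii'}$. By \eqref{eq:phi}, both $|N_j-n_j|$ and $|k_{\ell j}-n_j|$ are at most $CfB$. This gives \eqref{eq:2}, because $\sum_iD_i=-(f/n_\star)\sum_j(N_j-n_j)$.

For \eqref{eq:3}, compare $j$ with any optimal arm $i$. If $k_{ji}\ge c_0n_\star$, then $\psi_{ji}\le(d_i+CM)/\sqrt{n_\star}$. Otherwise \eqref{eq:J} gives $J_{ji}\ge f/\sqrt{n_\star}$, so $\psi_{ji}\le0$. In both cases $\psi_{jj}\le\psi_{ji}\le CB/\sqrt T$, and we multiply by $\sqrt{n_j}\le Cf$.

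For \eqref{eq:4}, note that every pull after $t_\ell$ is suboptimal. Hence $T-t_\ell=\sum_j(N_j-k_{\ell j})\le CfB$. As $t_\ell\ge N_\ell\ge cT$, this gives $\eta_\ell-1\le T/t_\ell-1\le CfB/T$. Now multiply $\psi_{\ell j}\ge\psi_{\ell\ell}\ge-CB/\sqrt T$ by $\sqrt{n_j}$.

\medskip\noindent\textbf{The size of the fluctuations.}
Every $v_{ab}$ in \eqref{eq:1}--\eqref{eq:4} is at most $CM$ in absolute value. Since $\eta_j\ge1$, inequalities \eqref{eq:3} and \eqref{eq:4} give
\[
-C(M+\varepsilon B)\le d_{\ell j}\le d_j\le C(M+\varepsilon B).
\]
By \eqref{eq:1}, $d_i-CM\le d_{ii'}\le d_{i'}$ for all $i,i'$. By \eqref{eq:2} and \eqref{eq:phi}, $\min_id_i\le C\varepsilon B$ and $\max_id_i\ge-C\varepsilon B$. So all $|d_i|$ and $|d_{ii'}|$ are also at most $C(M+\varepsilon B)$. Thus $B\le C(M+\varepsilon B)$, which forces $B\le CM$ for large $T$. In particular $|d_{ii'}|\le CM$, and $|D_a|\le CM$ by \eqref{eq:phi}.

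\medskip\noindent\textbf{The leading term.}
We use the same four inequalities once more. Since $M/f\pto0$, the bounds just proved show that $N_a/n_a$, $k_{ii'}/n_\star$ and $k_{\ell j}/n_j$ tend to $1$ in probability. Then $t_i\ge\sum_{i'}k_{ii'}$ gives $t_i/T\pto1$, so $\eta_i\pto1$. Also $\eta_j-1\le CM/f$ by \eqref{eq:3}. By Lemma~\ref{lem:iid}(ii), every $v_{ab}$ in \eqref{eq:1}--\eqref{eq:4} therefore equals $W_b+o_p(1)$. Moreover, $D_a=2d_a+o_p(1)$ by \eqref{eq:phi}. Using $d_{ab}\le d_b$, and \eqref{eq:1} for both orders of $i,i'$, we get
\[
d_i-W_i=d_{i'}-W_{i'}+o_p(1),\qquad\sum_{i\in\cO}d_i=o_p(1),\qquad d_j=W_j+o_p(1).
\]
Averaging the first relation over $i'$ shows that $D_a=D_a^0+o_p(1)$ for every arm.

\medskip\noindent\textbf{The empirical fluid counts.}
Let $\omega_a=\tilde n_a/n_a+\sqrt{\tilde n_a/n_a}\asymp1$. From \eqref{eq:emp}, \eqref{eq:phi} and $\sum_an_a\tilde D_a=0$,
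\[
\tilde D_a=\omega_a(W_a-\sqrt{n_a}\,\xi),\qquad
\xi=\frac{\sum_b\omega_bn_bW_b}{\sum_b\omega_bn_b^{3/2}} .
\]
Hence $|\xi|\le CM/\sqrt T$ and $|\tilde D_a|\le CM$, so $\omega_a\pto2$. As $n_j/n_\star\to0$, it follows that $\sqrt{n_a}\,\xi=\pi_a\sum_{i\in\cO}W_i+o_p(1)$. Thus $\tilde D_a=D_a^0+o_p(1)$.
\end{proof}

\end{document}
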